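\documentclass[aps,onecolumn]{revtex4-1}
\usepackage{bm,amsmath,amssymb,amsthm}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\capa}{\mathcal{C}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\T}{{\sf T}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Aperiodic optimal inputs and Diophantine capacity asymptotics\\
for weak signals in tuned moving-average noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the discrete-time channel with additive stationary Gaussian noise and input amplitude at most $A$, as $A\to0$. The leading term of the capacity is found by matching the input covariances to the Fisher information matrix. For autoregressive and first-order moving-average noise, a periodic signal gives the best match. We show that this fails for suitably tuned moving-average noise of second order, which can be arbitrarily close to white. For every $\nu$ in an interval below $1/2$ we construct an MA(2) noise, and for every $\nu\in(0,1/2)$ an ARMA(1,2) noise, whose optimal weak input is a sampled square wave of angular frequency $\pi\nu$. If $\nu$ is irrational, the optimal stationary input is unique and aperiodic, and binary Markov inputs of any fixed order lose a fixed fraction of the capacity as $A\to0$. For these noises we give the leading term explicitly and show that its error is governed by the continued fraction of $\nu$. The error is of order $A^4\ln(1/A)$ for rational $\nu$ and $A^4\ln^2(1/A)$ for badly approximable $\nu$. For every irrational $\nu$ it determines the irrationality exponent.
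\end{abstract}

\maketitle

\section{Introduction}

The capacity of a channel with memory and bounded input is rarely known exactly, and much of our understanding comes from the limit of weak signals \cite{verdu,prelov,pfister}. Kostal \cite{kostal} showed that in this limit the mutual information of a block of channel uses is half the trace of the product of the Fisher information matrix and the input covariance matrix. Ideally, each input correlation should then be $\pm1$, with the sign of the corresponding Fisher matrix element. This is possible for the AR(1) and MA(1) noises treated in \cite{kostal}, and it leads to constant or alternating signals. A footnote there observes that the required signs need not form a covariance matrix, and leaves the optimum undetermined in that case.

For autoregressive noise the optimum is nevertheless periodic. Whitening gives a channel with finite intersymbol interference, for which Soriaga, Pfister and Siegel \cite{soriaga} proved that the minimum energy per bit is set by the best simple cycle of a finite graph. Moving-average noise has a Fisher matrix of infinite range, and no such graph is available. We therefore ask whether the optimal weak signal is still periodic, and how the capacity approaches its limit if it is not.

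The first question is a ground-state problem for an Ising chain in zero field. Aperiodic ground states are known for lattice gases with convex repulsion and a chemical potential \cite{hubbard,bak}, and for interactions designed to penalize the patterns missing from a given Sturmian sequence \cite{vanenter}. A related phenomenon is the failure of the finiteness conjecture for matrix products \cite{bousch}. These results do not apply here, because the noise dictates the couplings and they form a damped sinusoid.

In this paper we show that periodicity already fails for MA(2) noise, provided that its two parameters are tuned to each other. We find the optimal input and the leading term of the capacity for such noise. We then bound the next term from both sides and find that its size depends on how well the optimal frequency is approximated by rationals. This contrasts with the correction of order $A^4$ familiar from memoryless channels \cite{prelov}. We are not aware of an earlier example of either effect in a linear Gaussian channel.

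\section{Channel model and measures of information}

We consider the channel without feedback
\begin{equation}
R_t=\Theta_t+Z_t,\qquad \Theta_t=Ax_t,\qquad |x_t|\le1 .
\end{equation}
The noise is the stationary solution of
\begin{equation}
Z_t-\varrho Z_{t-1}=X_t-2\gamma\cos(\omega)X_{t-1}+\gamma^2X_{t-2},
\qquad \omega=\pi\nu,
\label{eq:noise}
\end{equation}
where the $X_t$ are independent standard normal variables, $|\varrho|<1$, $0<\gamma<1$ and $0<\nu<1/2$. It is an ARMA(1,2) process, and an MA(2) process if $\varrho=0$. Its spectral density
\[
N(\lambda)=\frac{|1-2\gamma\cos(\omega)e^{i\lambda}+\gamma^2e^{2i\lambda}|^2}{|1-\varrho e^{i\lambda}|^2}
\]
is continuous and positive. The capacity in nats per channel use is
\begin{equation}
\capa(A)=\lim_{n\to\infty}\frac1n\sup I(\bm\Theta;\mathbf R),
\end{equation}
where $\bm\Theta$ and $\mathbf R$ are blocks of length $n$ and the supremum is over all admissible input distributions. The \emph{rate} of a stationary input is $\limsup_n I(\bm\Theta;\mathbf R)/n$. We write $\av{\cdot}$ for expectation and $\{y\}=y-\lfloor y\rfloor$ for the fractional part.

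The Fisher information matrix is the inverse of the noise covariance matrix. Far from the ends of the block, its elements at distance $k$ from the diagonal are the Fourier coefficients $J_k=J_{-k}$ of $1/N$. Let $a_k$ denote these coefficients for $\varrho=0$. They are the autocovariances of an AR(2) process, so that
\begin{equation}
a_k=2\gamma\cos(\omega)a_{k-1}-\gamma^2a_{k-2}\quad(k\ge1),
\qquad a_1=\frac{2\gamma\cos\omega}{1+\gamma^2}\,a_0 .
\label{eq:yw}
\end{equation}
For general $\varrho$,
\begin{equation}
J_k=(1+\varrho^2)a_k-\varrho(a_{k-1}+a_{k+1}).
\label{eq:Ja}
\end{equation}
By Eq.~(\ref{eq:yw}), $a_k$ is a linear combination of $\gamma^k\cos k\omega$ and $\gamma^k\sin k\omega$ for $k\ge-1$. Hence
\begin{equation}
J_k=J_0\gamma^k(\cos k\omega+\eta\sin k\omega),\qquad k\ge0,
\label{eq:J}
\end{equation}
where $J_0>0$ and the real number $\eta$ is determined by $J_1/J_0$.

For a stationary process $x$ with values in $[-1,1]$ we put
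\begin{equation}
c_k=\av{x_0x_k},\qquad Q(x)=\sum_{k\in\mathbb Z}J_kc_k .
\end{equation}
The approximation of \cite{kostal} assigns to the input $Ax$ the information $A^2Q(x)/2$ per channel use. We call $x$ \emph{optimal} if it maximizes $Q$. A periodic sequence is regarded as a stationary process by shifting it uniformly at random. We do not assume that the approximation is valid. Its relation to $\capa(A)$, where $n\to\infty$ is taken before $A\to0$, is proved below.

\section{Optimal weak signals}

\subsection{Square waves and tuned noise}

The sampled \emph{square wave} is the stationary binary process
\begin{equation}
x^*_t=(-1)^{\lfloor U+\nu t\rfloor},\qquad U\text{ uniform on }[0,2).
\end{equation}
For irrational $\nu$ it is aperiodic, and its sign changes form a Sturmian sequence. Its correlations are $c^*_k=\Delta(k\nu)$, where
\begin{equation}
\Delta(y)=(-1)^{\lfloor y\rfloor}(1-2\{y\})
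=\sum_{l\in2\mathbb Z+1}\frac{4}{\pi^2l^2}\,e^{i\pi ly}.
\label{eq:Delta}
\end{equation}
We write
\begin{equation}
\kappa=Q(x^*)=J_0+2\sum_{k\ge1}J_k\Delta(k\nu).
\label{eq:kappa}
\end{equation}

To state our conditions on the noise, we define
\begin{equation}
g(y)=\cos\pi\{y\}+\eta\sin\pi\{y\},\qquad
G(y)=\sum_{j\ge0}\gamma^jg(y+j\nu),\qquad
F=\sum_{k\ge1}k\gamma^kg(k\nu),
\end{equation}
together with
\[
B=\sup|G|,\qquad
m=\min\Bigl(\,\inf_{[0,\nu/2)}G,\ \inf_{[3\nu/2,1)}(-G)\Bigr).
\]
We say that the noise is \emph{tuned} if
\begin{equation}
F=0,\qquad \inf_{[0,\nu)}G>0,\qquad m>\frac{\gamma B}{1-\gamma}.
\label{eq:tuned}
\end{equation}
The first condition has a simple meaning. If the noise is fixed and $\nu$ is varied in $x^*$ alone, the right derivative of $Q(x^*)$ is $-4J_0F$. The two inequalities will turn this local condition into global optimality. Tuned noises are constructed in Sec.~\ref{sec:models}.

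\subsection{The optimal input}

\begin{thm}\label{thm:opt}
Let the noise be tuned. Then $Q(x)\le\kappa$ for every stationary process $x$ with values in $[-1,1]$. Equality holds if and only if $c_k=\Delta(k\nu)$ for all $k$. If $\nu$ is irrational, every optimal process has the distribution of $x^*$, and in particular no periodic input is optimal.
\end{thm}

The proof is given in Appendix~\ref{app:opt}. It uses the classical triangle inequalities for correlations of binary variables \cite{deza}. Each triple of times has one such inequality that is tight for the square wave, and we combine those with a first step of length one or two.

\subsection{Approach of the capacity to its limit}

The square wave has rate zero, since only its initial phase is random. To transmit information we modulate its frequency, and the range available for modulation is an arithmetic quantity. For an integer $K\ge2$, let
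\begin{equation}
\frac pq\le\nu<\frac{p'}{q'}
\label{eq:farey}
\end{equation}
be consecutive among the reduced fractions with denominators at most $K$. Such Farey neighbors satisfy $p'q-pq'=1$ and $q+q'>K$ \cite{hardy}. The interval between them thus has length $1/L(K)$, where
\begin{equation}
L(K)=qq'\le K^2 .
\end{equation}
We show that modulation inside this interval changes $Q$ only by $O(\gamma^K)$ and randomizes the phase in a time of order $L(K)$. We also show that an input which loses so little in $Q$ cannot forget its phase much faster. The relevant values of $K$ are
\begin{equation}
K_A=\frac{2\ln(1/A)}{\ln(1/\gamma)},\qquad
K_+=\lceil K_A\rceil,\qquad
K_-=\Bigl\lfloor K_A-\frac{3\ln K_A}{\ln(1/\gamma)}\Bigr\rfloor .
\end{equation}

\begin{thm}\label{thm:cap}
Let the noise be tuned, and write $\capa(A)=\kappa A^2/2-\err(A)$. There are constants $C_1,C_2>0$, depending only on the noise, such that for all sufficiently small $A$,
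\begin{equation}
C_1A^4L(K_-)\le\err(A)\le C_2A^4L(K_+).
\label{eq:main}
\end{equation}
In particular, $\capa(A)/A^2\to\kappa/2$.
\end{thm}

The proof is given in Appendix~\ref{app:cap}. We draw two consequences. Below, $\asymp$ denotes equality up to positive factors bounded above and below.

Let $q_j$ be the denominators of the continued fraction convergents of an irrational $\nu$. Recall that $\nu$ is \emph{badly approximable} if $q_{j+1}/q_j$ is bounded, as it is for every quadratic irrational. The \emph{irrationality exponent} of $\nu$ is
\[
\mu=1+\limsup_{j\to\infty}\frac{\ln q_{j+1}}{\ln q_j}\in[2,\infty],
\]
and $\mu=2$ for almost every $\nu$ \cite{khinchin}.

\begin{cor}\label{cor:arith}
Let the noise be tuned. As $A\to0$,
\[
\err(A)\asymp
\begin{cases}
A^4\ln(1/A)&\text{if $\nu$ is rational},\\
A^4\ln^2(1/A)&\text{if $\nu$ is badly approximable}.
\end{cases}
\]
For every irrational $\nu$, with the convention $1/\infty=0$,
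\begin{equation}
\limsup_{A\to0}\frac{\ln[\err(A)/A^4]}{\ln\ln(1/A)}=2,
\qquad
\liminf_{A\to0}\frac{\ln[\err(A)/A^4]}{\ln\ln(1/A)}=1+\frac1{\mu-1}.
\label{eq:exponent}
\end{equation}
\end{cor}

\begin{proof}
If $\nu$ is rational and $K$ is large, then $p/q=\nu$ and $K-q<q'\le K$, so $L(K)\asymp K$.

Let $\nu$ be irrational and $q_j+q_{j-1}\le K<q_{j+1}+q_j$. The neighbors in Eq.~(\ref{eq:farey}) are then a convergent and an intermediate fraction \cite{khinchin}. Their denominators are $q_j$ and $q_{j-1}+aq_j$, where $a=\lfloor(K-q_{j-1})/q_j\rfloor\ge1$. Hence $Kq_j/2\le L(K)\le Kq_j$. This gives $L(K)\asymp K^2$ for badly approximable $\nu$. In general, the two ends of the range of $K$ show that $\ln L(K)/\ln K$ has upper limit $2$ and lower limit $1+1/(\mu-1)$.

Both $K_-$ and $K_+$ are of order $\ln(1/A)$, and both take every sufficiently large integer value as $A\to0$. The claims now follow from Eq.~(\ref{eq:main}).
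\end{proof}

The second consequence gives Theorem~\ref{thm:opt} its operational meaning.

\begin{cor}\label{cor:inputs}
Let the noise be tuned and let $\nu$ be irrational. If stationary inputs $Ax^{(A)}$ have rate $(1-o(1))\capa(A)$ as $A\to0$, then $x^{(A)}$ converges in distribution to $x^*$. For each $r$ there is $\kappa_r<\kappa$ such that every stationary Markov input of order $r$ with values $\pm A$ has rate at most $\kappa_rA^2/2$.
\end{cor}

\begin{proof}
The rate of $Ax$ is at most $A^2Q(x)/2$, as shown after Eq.~(\ref{eq:golden}) below. The stationary distributions on $[-1,1]^{\mathbb Z}$ form a weakly compact set, on which $Q$ is continuous and has the unique maximizer $x^*$. This proves the first claim.

The binary Markov distributions of order $r$ form a closed subset, since the Markov property consists of polynomial identities among cylinder probabilities. The spectral measure of such a process has atoms only at rational multiples of $\pi$. That of $x^*$ has an atom at $\pi\nu$, by Eq.~(\ref{eq:Delta}). The maximum $\kappa_r$ of $Q$ on the subset is therefore less than $\kappa$.
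\end{proof}

Markov inputs of growing order approach the capacity of finite-state intersymbol interference channels at a fixed signal-to-noise ratio \cite{chen}. For the present channels, the order has to grow without bound as $A\to0$ just to attain the leading term.

\section{Results for selected noise models}
\label{sec:models}

\subsection{MA(2) noise}

\begin{thm}\label{thm:ma}
Let $\varrho=0$ and $\omega=\pi/2-\varepsilon$, where $0<\varepsilon\le1/20$. Then the noise is tuned for some $\gamma\in(3\varepsilon/4,5\varepsilon/4)$.
\end{thm}

\begin{proof}
Let $3\varepsilon/4\le\gamma\le5\varepsilon/4$, so that $\gamma\le1/16$. Eq.~(\ref{eq:yw}) gives
\[
\eta=\frac{1-\gamma^2}{1+\gamma^2}\tan\varepsilon ,
\]
so $0<\eta<0.051$ and $|g|\le1.002$. Furthermore,
\[
g(\nu)=\frac{2\sin\varepsilon}{1+\gamma^2}\in[1.99\varepsilon,2\varepsilon],
\qquad
g(2\nu)=-\cos2\varepsilon+\eta\sin2\varepsilon\in[-1,-0.99],
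\]
and
\[
\Bigl|\sum_{k\ge3}k\gamma^{k-1}g(k\nu)\Bigr|
\le1.002\,\frac{\gamma^2(3-2\gamma)}{(1-\gamma)^2}\le0.21\gamma .
\]
It follows that
\[
1.99\varepsilon-2.21\gamma\le F/\gamma\le2\varepsilon-1.77\gamma .
\]
For fixed $\nu$, $F$ is continuous in $\gamma$. It is positive at $3\varepsilon/4$ and negative at $5\varepsilon/4$, so it has a zero in between.

The two inequalities in Eq.~(\ref{eq:tuned}) hold on the whole interval. Indeed,
\[
|G-g|\le\frac{1.002\gamma}{1-\gamma}\le1.34\varepsilon\le0.067 .
\]
On $[0,\nu]$ the function $g$ is concave, so $g\ge\min(g(0),g(\nu))\ge1.99\varepsilon$ and $G\ge0.65\varepsilon$. On $[0,\nu/2)$ we have $g\ge\cos(\pi/4)>0.7$. On $[3\nu/2,1)$ we have $g\le\cos(3\pi/4-0.075)+0.051<-0.6$. Thus $m>1/2$, while $B<1.07$ and $\gamma B/(1-\gamma)<0.08$.
\end{proof}

For example, $\nu=\sqrt6/5$ is admissible, and $F=0$ gives $\gamma\approx0.032$. This MA(2) channel has no periodic optimal input, and its capacity lies below $\kappa A^2/2$ by an amount of exact order $A^4\ln^2(1/A)$.

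As $\varepsilon\to0$, the tuned noise tends to white noise. Since $F/\gamma=2\varepsilon-2\gamma+O(\varepsilon^2)$, we have $\gamma=\varepsilon+O(\varepsilon^2)$, and
\[
J_1/J_0=2\gamma^2+O(\gamma^3),\qquad J_2/J_0=-\gamma^2+O(\gamma^3).
\]
Matching signs would require $c_1=1$ and $c_2=-1$, which is the obstruction noted in \cite{kostal}. The ratio $J_1/J_2\to-2$ is the multiphase point of the axial next-nearest-neighbor Ising model \cite{fisher}. Here the degeneracy of that point is lifted by the more distant couplings. Up to errors $O(\gamma^3)$,
\begin{equation}
\frac{\kappa}{J_0}=1+2\gamma^2,\qquad
\frac{1}{J_0\min N}=1+3\gamma^2,\qquad
\frac1{J_0}\sum_{k\in\mathbb Z}|J_k|=1+6\gamma^2 .
\end{equation}
The second quantity corresponds to a power constraint and the third to perfect sign matching. Under the amplitude constraint, input correlations therefore yield one third of the gain that sign matching would suggest.

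\subsection{ARMA(1,2) noise}

One autoregressive term removes the restriction on the frequency.

\begin{thm}\label{thm:arma}
For every $\nu\in(0,1/2)$ and every sufficiently small $\gamma$, depending on $\nu$, the noise is tuned for some $\varrho\in(0,3\gamma)$.
\end{thm}

\begin{proof}
Fix $\nu$, put $\varrho=w\gamma$ with $0\le w\le3$, and let $\gamma\to0$. All estimates are uniform in $w$ and $y$. Since $a_0=1+O(\gamma^2)$, Eqs.~(\ref{eq:yw})--(\ref{eq:J}) give
\[
g(\nu)=\frac{J_1}{\gamma J_0}=2\cos\omega-w+O(\gamma^2).
\]
In particular $\eta$ is bounded. Hence $F/\gamma=g(\nu)+2\gamma g(2\nu)+O(\gamma^2)$ is positive at $w=0$ and negative at $w=3$. By continuity we may choose $w$ with $F=0$, and then $g(\nu)=O(\gamma)$.

For $0\le y<1$ we have the identity
\begin{equation}
g(y)=\frac{\sin(\omega-\pi y)+g(\nu)\sin\pi y}{\sin\omega}.
\label{eq:gid}
\end{equation}
It gives $g(2\nu)=-1+O(\gamma)$, so $F=0$ implies $g(\nu)=2\gamma+O(\gamma^2)$. For $0\le y<\nu$, we apply Eq.~(\ref{eq:gid}) at $y$ and at $y+\nu<1$ to obtain
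\[
G(y)=\frac{\sin(\omega-\pi y)+\gamma\sin\pi y}{\sin\omega}+O(\gamma^2)
\ge\gamma-O(\gamma^2).
\]
Here we used $\sin(\omega-\pi y)+\sin\pi y\ge\sin\omega$. Finally, $G(y)\to\sin(\omega-\pi y)/\sin\omega$ uniformly on $[0,1)$. Therefore $m$ has a positive limit and $B$ stays bounded, which proves the last condition in Eq.~(\ref{eq:tuned}).
\end{proof}

\section{Conclusions}

Periodic signals solve the weak-signal matching problem for autoregressive and MA(1) Gaussian noise, but they do not suffice for MA(2) noise. For the tuned noises constructed here, the optimum is a square wave whose frequency may be irrational. The leading term of the capacity is given by Eq.~(\ref{eq:kappa}). The next term reflects the continued fraction of the frequency, to the extent that its irrationality exponent can be recovered from the capacity curve through Eq.~(\ref{eq:exponent}).

Tuning imposes one equation on the noise parameters, and our examples are weakly correlated. We make no claim about typical MA(2) noise, and we have not determined sharp constants in Eq.~(\ref{eq:main}). One consequence does persist without tuning. For each $P$, all MA(2) noises sufficiently close to a tuned one with irrational $\nu$ have no optimal input of period at most $P$. Indeed, optimal inputs are binary, only finitely many binary sequences have such a period, and $Q$ is continuous in the noise parameters.

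\appendix

\section{Optimality of the square wave}
\label{app:opt}

Throughout the appendices the noise is tuned. For a stationary process $x$ with values $\pm1$, define
\begin{equation}
\sigma_k=(-1)^{\lfloor k\nu\rfloor},\qquad
s_k=\sigma_k(c_k-c_k^*)\quad(k\ge0),\qquad
d_k=s_k-s_{k-1}-s_1\quad(k\ge2).
\end{equation}
Then $s_0=0$, $|s_k|\le2$ and $|d_k|\le6$. For $k\ge1$,
\begin{equation}
\sigma_kc_k=1-2\{k\nu\}+s_k,\qquad s_k=ks_1+\sum_{j=2}^kd_j .
\label{eq:sd}
\end{equation}
Eq.~(\ref{eq:J}) gives $\sigma_kJ_k=J_0\gamma^kg(k\nu)$. We insert Eq.~(\ref{eq:sd}) in $Q$ and exchange the absolutely convergent sums. The coefficient of $s_1$ is $2J_0F=0$, and so
\begin{equation}
Q(x)-\kappa=2J_0\sum_{k\ge1}\gamma^kg(k\nu)s_k
=2J_0\sum_{k\ge2}\gamma^kG(k\nu)d_k .
\label{eq:parts}
\end{equation}

\begin{lem}\label{lem:gap}
There is $\delta>0$ such that every stationary process with values $\pm1$ satisfies
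\begin{equation}
\kappa-Q(x)\ge2J_0\delta\sum_{k\ge2}\gamma^k|d_k| .
\end{equation}
\end{lem}

\begin{proof}
Let $1\le l<k$ and $\tau=\sigma_l\sigma_{k-l}\sigma_k$. The number $\{l\nu\}+\{(k-l)\nu\}-\{k\nu\}$ is $0$ if $\{k\nu\}\ge\{l\nu\}$ and is $1$ otherwise. Accordingly, $\tau=1$ in the first case and $\tau=-1$ in the second.

The three pairwise products of any three signs sum to at least $-1$. Applying this to $\sigma_{k-l}x_0$, $-\sigma_kx_l$ and $\sigma_lx_k$, and averaging, we get
\[
1+\tau(\sigma_kc_k-\sigma_lc_l-\sigma_{k-l}c_{k-l})\ge0 .
\]
Since $\sigma_kc_k^*=1-2\{k\nu\}$, the left side vanishes for the square wave in both cases. Subtraction gives
\[
\tau(s_k-s_l-s_{k-l})\ge0 .
\]
We use this for $l=1$ and $l=2$, noting that $s_k-s_2-s_{k-2}=d_k+d_{k-1}-d_2$ for $k\ge3$. The result is
\begin{align}
&d_k\le0\ \text{ if }\{k\nu\}<\nu,\qquad d_k\ge0\ \text{ if }\{k\nu\}\ge\nu,
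\label{eq:t1}\\
&d_k\le d_2-d_{k-1}\ \text{ if }k\ge3\text{ and }\{k\nu\}<2\nu .
\label{eq:t2}
\end{align}

By Eq.~(\ref{eq:tuned}) we can choose $\delta>0$ such that
\begin{equation}
\delta\le\inf_{[0,\nu)}G,\qquad m-\delta\ge\frac{\gamma(B+\delta)}{1-\gamma}.
\label{eq:delta}
\end{equation}
Put $e_k=\gamma^k[G(k\nu)d_k+\delta|d_k|]$. By Eq.~(\ref{eq:parts}), it suffices to show that $\sum_{k\ge2}e_k\le0$. There are three kinds of indices $k\ge2$.

(i) If $\{k\nu\}<\nu/2$ or $\{k\nu\}\ge3\nu/2$, then Eq.~(\ref{eq:t1}) gives $e_k\le-(m-\delta)\gamma^k|d_k|$. The index $k=2$ is of this kind.

(ii) If $\nu/2\le\{k\nu\}<\nu$, then Eq.~(\ref{eq:t1}) gives $e_k\le0$.

(iii) If $\nu\le\{k\nu\}<3\nu/2$, then $k\ge3$ and $\{(k-1)\nu\}<\nu/2$. Thus $k-1$ is of kind (i) and differs from $2$. Eqs.~(\ref{eq:t1}) and~(\ref{eq:t2}) give $0\le d_k\le|d_2|+|d_{k-1}|$, whence
\[
e_k\le(B+\delta)\gamma^k\bigl(|d_2|+|d_{k-1}|\bigr).
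\]

Now sum the bounds of kind (iii). By Eq.~(\ref{eq:delta}), the total coefficient of $|d_2|$ is at most $(B+\delta)\gamma^3/(1-\gamma)\le(m-\delta)\gamma^2$. Each $|d_{k-1}|$ occurs once, with coefficient $(B+\delta)\gamma^k\le(m-\delta)\gamma^{k-1}$. These contributions are absorbed by the negative terms of kind (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Given $x$, replace each $x_t$ by a conditionally independent sign with mean $x_t$. This preserves $c_k$ for $k\ne0$ and increases $Q$ by $J_0(1-c_0)$. Lemma~\ref{lem:gap} therefore gives $Q(x)\le\kappa$, and equality requires that $x$ be binary and that all $d_k$ vanish. In that case $s_k=ks_1$. Since $s_k$ is bounded, $s_1=0$ and $c_k=c_k^*$ for all $k$. Conversely, these correlations give $Q=\kappa$.

Now let $\nu$ be irrational and $c_k=c_k^*$. By the mean ergodic theorem, the limit
\[
\xi=\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}x_te^{-i\omega t}
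\]
exists in mean square. Eq.~(\ref{eq:Delta}) gives $\av{x_0\re\xi}=4/\pi^2$. The averages of $|\cos(\omega t+\phi)|$ over $t$ tend to $2/\pi$ uniformly in $\phi$, so $|\xi|\le2/\pi$ almost surely.

A time shift multiplies $\xi$ by $e^{i\omega}$. The distribution of $\xi$ is thus invariant under an irrational rotation, and hence under all rotations. Consequently,
\[
\frac4{\pi^2}=\av{x_0\re\xi}\le\av{|\re\xi|}=\frac2\pi\av{|\xi|}\le\frac4{\pi^2}.
\]
It follows that $|\xi|=2/\pi$ and $x_0=\sgn\re\xi$ almost surely. By stationarity, $x_t=\sgn\re(\xi e^{i\omega t})$ for all $t$. Since $\arg\xi$ is uniform, $x$ has the distribution of $x^*$.
\end{proof}

\section{Capacity at small input amplitude}
\label{app:cap}

\subsection{Reduction to a circular channel}

We use the standard passage to a circular channel \cite{hirt}, in which the time indices in Eq.~(\ref{eq:noise}) are taken modulo $n$. The noise covariance matrix is then circulant, with eigenvalues $N(\lambda_j)$, $\lambda_j=2\pi j/n$. Its inverse $\mathbf J$ has elements $[\mathbf J]_{tk}=\sum_{l\in\mathbb Z}J_{t-k+ln}$.

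To justify the passage, put $\mathbf V=(R_t-\varrho R_{t-1})_{t=3}^n$. The pair $(\bm\Theta,\mathbf V)$ has the same distribution in the original and in the circular channel. In either channel, with $h$ denoting differential entropy,
\[
0\le I(\bm\Theta;\mathbf R)-I(\bm\Theta;\mathbf V)
\le h(R_1,R_2)-h(R_1,R_2|\mathbf V,\bm\Theta).
\]
The first entropy is bounded above, because each variance is at most $A^2+\max N$. The second is bounded below. Indeed, the noise in $(R_1,R_2,\mathbf V)$ has covariance eigenvalues at least $(1-|\varrho|)^2\min N$, and Schur complements inherit this bound. The mutual informations of the two channels therefore differ by $O(1)$, uniformly in $n$ and in the input. From now on we use the circular channel.

Let $P_{\bm\theta}$ be the response distribution for the input $\bm\theta$, and let $\bar P$ be its average over the input. Then
\begin{equation}
I(\bm\Theta;\mathbf R)
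=\av{D_{\rm KL}[P_{\bm\Theta}\|P_{\mathbf 0}]}-D_{\rm KL}[\bar P\|P_{\mathbf 0}]
=\frac{A^2}{2}\av{\mathbf x^\T\mathbf J\mathbf x}-D_{\rm KL}[\bar P\|P_{\mathbf 0}].
\label{eq:golden}
\end{equation}
If $\mathbf x$ is a block of a stationary process, then $\av{\mathbf x^\T\mathbf J\mathbf x}=nQ(x)+O(1)$, since $\sum|kJ_k|<\infty$. The rate of $Ax$ is thus at most $A^2Q(x)/2$, as used in Corollary~\ref{cor:inputs}.

In the rest of this appendix we associate a stationary process $x$ with a random block $\mathbf x$ by repeating the block periodically and shifting it uniformly at random. For this process, $\av{\mathbf x^\T\mathbf J\mathbf x}=nQ(x)$ holds exactly.

\subsection{Lower bound on the capacity}

Take $K=K_+$ and $L=L(K)$, so that $\gamma^K\le A^2$. Divide the $n\ge2L$ channel uses into consecutive segments of lengths $n_j\in[2L,4L]$, indexed cyclically. Let $U_j$ be independent and uniform on $\mathbb R/2\mathbb Z$. Let $v_j$ be the unique number such that
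\[
v_j\in\Bigl[\frac pq,\frac pq+\frac2{n_j}\Bigr)\subset\Bigl[\frac pq,\frac{p'}{q'}\Bigr),
\qquad U_j+n_jv_j=U_{j+1}\pmod 2 .
\]
In segment $j$, the phase $\varphi_t$ starts at $U_j$ and advances by $v_j$ at each step. The input is $x_t=(-1)^{\lfloor\varphi_t\rfloor}$.

Adding the same constant to all $U_j$ preserves their joint distribution and leaves all $v_j$ unchanged. Given the $v_j$, each $\varphi_t$ is therefore uniform modulo $2$. Hence $\av{x_t}=0$, and the conditional mean of $x_tx_{t+k}$ is $\Delta(y)$, where $y$ is the sum of $k$ successive phase increments.

For $1\le k\le K$, both $y$ and $k\nu$ lie in $[kp/q,kp'/q')$. This interval has no integer in its interior, so $\lfloor y\rfloor=\lfloor k\nu\rfloor$. Let $\bar v$ be the expected increment, averaged over time. Then $s_k=-2k(\bar v-\nu)$ for $k\le K$, and so $d_2=\dots=d_K=0$. Eq.~(\ref{eq:parts}) now gives
\begin{equation}
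\kappa-Q(x)\le\frac{12J_0B\gamma^{K+1}}{1-\gamma}=O(A^2).
\label{eq:Qloss}
\end{equation}

It remains to bound the last term of Eq.~(\ref{eq:golden}). Let $\mathbf x'$ be an independent copy of $\mathbf x$. Jensen's inequality and a Gaussian integration give
\begin{equation}
D_{\rm KL}[\bar P\|P_{\mathbf 0}]
\le\ln\int\Bigl(\frac{d\bar P}{dP_{\mathbf 0}}\Bigr)^2dP_{\mathbf 0}
=\ln\av{\exp(A^2\mathbf x^\T\mathbf J\mathbf x')}.
\label{eq:chi}
\end{equation}
We use the bounded differences inequality \cite{mcdiarmid}. If a function $f$ of independent variables changes by at most $b_j$ when the $j$th variable is changed, then $\ln\av{e^{f-\av f}}\le\sum_jb_j^2/8$.

Fix $\mathbf x'$ and regard $f=A^2\mathbf x^\T\mathbf J\mathbf x'$ as a function of the $U_j$. It has mean zero. The components of $\mathbf J\mathbf x'$ are bounded by $W=\sum_{k\in\mathbb Z}|J_k|$. Each $U_j$ affects at most $8L$ components of $\mathbf x$, so we may take $b_j=16A^2LW$. There are at most $n/(2L)$ segments, and thus the right side of Eq.~(\ref{eq:chi}) is at most $16nA^4LW^2$. With Eqs.~(\ref{eq:golden}) and~(\ref{eq:Qloss}) we obtain
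\[
\frac1nI(\bm\Theta;\mathbf R)\ge\frac{\kappa A^2}2-O(A^4)-16W^2A^4L ,
\]
uniformly in $n$. This proves the second inequality in Eq.~(\ref{eq:main}).

\subsection{Upper bound on the capacity}

We first show that small values of $d_2,\dots,d_K$ force the correlations to follow those of the square wave up to lags of order $L(K)$.

\begin{lem}\label{lem:rigid}
Let $x$ be stationary with values $\pm1$, let $K\ge2$, and put $L=L(K)$. If $\sum_{k=2}^K|d_k|\le1/K$, then
\begin{equation}
|c_k-c_k^*|\le\frac{8k}L+\frac1K\qquad\text{for all }k\ge0 .
\end{equation}
\end{lem}

\begin{proof}
By Eq.~(\ref{eq:sd}), $|s_k-ks_1|\le1/K$ for $k\le K$. Eq.~(\ref{eq:farey}) gives
\[
\{q\nu\}=q\nu-p\le\frac qL,\qquad 1-\{q'\nu\}=p'-q'\nu\le\frac{q'}L .
\]
Since $|c_k|\le1$, the first identity in Eq.~(\ref{eq:sd}) implies $s_q\le2q/L$ and $s_{q'}\ge-2q'/L$. We also have $1/K\le\min(q,q')/L$. Therefore $qs_1\le3q/L$ and $q's_1\ge-3q'/L$, that is, $|s_1|\le3/L$. Hence
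\begin{equation}
|s_k|\le\frac{3k}L+\frac1K\qquad(0\le k\le K).
\label{eq:short}
\end{equation}
In particular $|s_q|\le4q/L$, which gives
\[
1-\sigma_qc_q\le\frac{6q}L,\qquad 1-\sigma_qc_q^*\le\frac{2q}L .
\]
Every stationary binary process satisfies
\[
|c_{k+q}-\sigma_qc_k|\le\av{|x_{k+q}-\sigma_qx_k|}=1-\sigma_qc_q .
\]
Applying this to both $x$ and $x^*$, we get $|s_{k+q}|\le|s_k|+8q/L$. Iteration from Eq.~(\ref{eq:short}) proves the lemma.
\end{proof}

Now take $K=K_-$ and $L=L(K)$. For small $A$ we have $K\ge20$ and
\begin{equation}
\gamma^K\ge A^2K^3\ge A^2KL .
\label{eq:Kminus}
\end{equation}

Consider any input block $\mathbf x\in[-1,1]^n$. By concavity, averaging its distribution over cyclic shifts does not decrease the mutual information. After this averaging, the matrix $\av{\mathbf x\mathbf x^\T}$ is circulant, with eigenvalues $S_j\ge0$. The Gaussian maximum-entropy bound gives
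\[
I(\bm\Theta;\mathbf R)\le\frac12\sum_j\ln(1+u_j),\qquad u_j=\frac{A^2S_j}{N(\lambda_j)} .
\]
Rounding the $n$ components to conditionally independent signs, as in Appendix~\ref{app:opt}, adds $1-c_0\ge0$ to each $S_j$. We may therefore evaluate the bound for a binary input. The idea of combining this bound with constraints on binary correlations was used by Shamai and Bar-David \cite{shamai}.

Since $\sum_ju_j=nA^2Q(x)$, we obtain
\begin{equation}
\frac{\kappa A^2}2-\frac1nI(\bm\Theta;\mathbf R)
\ge\frac{A^2}2[\kappa-Q(x)]+\frac1{2n}\sum_j\psi(u_j),
\qquad\psi(u)=u-\ln(1+u).
\label{eq:twoterms}
\end{equation}
Both terms on the right are nonnegative. We show that one of them is at least a constant times $A^4L$.

Suppose first that $\sum_{k=2}^K|d_k|>1/K$. By Lemma~\ref{lem:gap} and Eq.~(\ref{eq:Kminus}), the first term is at least
\[
J_0\delta A^2\gamma^K/K\ge J_0\delta A^4L .
\]

Otherwise, let $M=\lceil L/160\rceil$. Lemma~\ref{lem:rigid} gives $|c_k-c_k^*|\le1/10$ for $|k|<M$. The Fej\'er kernel
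\[
\Phi(\lambda)=\sum_{|k|<M}\Bigl(1-\frac{|k|}M\Bigr)e^{ik\lambda}
\]
satisfies $0\le\Phi\le\Phi(0)=M$. Put $f_j=\Phi(\lambda_j-\omega)$. For $n\ge M$ we have $n^{-1}\sum_jf_j=1$, and so $n^{-1}\sum_jf_j^2\le M$. Moreover, by Eq.~(\ref{eq:Delta}),
\[
\frac1n\sum_jf_jS_j
=\sum_{|k|<M}\Bigl(1-\frac{|k|}M\Bigr)c_ke^{-ik\omega}
\ge\sum_{l\in2\mathbb Z+1}\frac{4\Phi((l-1)\omega)}{\pi^2l^2}-\frac M{10}
\ge0.3M,
\]
where the last step keeps only the term $l=1$.

For $0\le z\le1/2$, maximization over $u\ge0$ gives
\[
zu-\psi(u)\le-z-\ln(1-z)\le z^2 .
\]
We apply this with $z_j=\beta A^2f_j$, where $\beta=0.15/\max N$. The choice is admissible for small $A$, because $z_j\le\beta A^2K^2\to0$. It yields
\[
\frac1n\sum_j\psi(u_j)\ge\frac1n\sum_j(z_ju_j-z_j^2)
\ge\frac{0.3\beta A^4M}{\max N}-\beta^2A^4M
=\beta^2A^4M .
\]
The second term in Eq.~(\ref{eq:twoterms}) is then at least $\beta^2A^4L/320$.

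Both estimates are uniform in the input and in $n\ge M$. They give the first inequality in Eq.~(\ref{eq:main}) with $C_1=\min(J_0\delta,\beta^2/320)$. Finally, $L(K_+)=O(\ln^2(1/A))$ implies $\err(A)=o(A^2)$. This completes the proof of Theorem~\ref{thm:cap}.

\end{document}
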